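# The Exact Trade-off Between Travel and Forgetting for Continual Learning in IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile continual learner can reduce its forgetting loss by revisiting regions, but every revisit costs travel. We determine the best possible trade-off in every network. For jointly realizable linear tasks with arbitrary features, the minimax forgetting loss of a memoryless agent with travel budget $B$ is $(1+o(1))V/(eB)$. Here $V$ is the value of a semidefinite program in the travelling costs. The lower bound holds even if the agent knows all the data when choosing its route and regularization. The matching algorithm computes its routing rule in polynomial time without seeing any data. Up to an absolute constant, the same law holds at small budgets and for general convex tasks. As a consequence, uniformly random routing is asymptotically optimal exactly when the costs are of negative type, which includes all Euclidean networks. It loses a factor $\Theta(\log T)$ on an expander with $T$ regions, while patrolling a shortest tour loses a factor $\Omega(\sqrt T)$ on a planar grid.

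## I. Introduction

In continual learning (CL), one model is trained on a sequence of tasks, and each new task may damage what was learned before. For linear models, the effect of standard task orders is well studied. After $k$ visits to $T$ tasks, a cyclic order has forgetting loss $O(T^3/k)$ [2], [3]. For a uniformly random order, successive improvements (e.g., [4], [6]) have reached the rate $O(1/k)$, both with regularization [5] and without it (see [7] and the work credited there). Related bounds are known for gradient methods that follow a prescribed Markov chain (e.g., [8]).

However, these results count visits, whereas a vehicle or robot in an IoT network pays for distance. Hao and Duan [1] introduced the problem of choosing a route that balances forgetting against travel. They consider isotropic Gaussian features and one visit per region. They show that this problem is NP-hard and approximate it with a Christofides-type path.

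Their motivating example, taken from [2], is a vehicle that learns in regions with very different landscapes. There the features vary between regions, and the vehicle may return to a region many times. This raises the question behind their work: *how small can a given amount of travel make the forgetting loss, and which route achieves it?*

The known rates do not answer it. Short moves allow many visits, but nearby tasks may be almost identical. Random moves bring varied tasks, but each costs the mean distance $D$ between regions. The best bound implied by the results above is $O(D/B)$ for a budget $B$. We know of no earlier lower bound that covers all routes in a given network.

We answer the question in the task model of [2], including the leading constant.

- The minimax forgetting loss is $(1+o(1))V/(eB)$ in every network and uniformly in the number of features. It is attained by a random walk followed by a short phase of damped training at random regions (Propositions 1 and 2).
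- The bound $O(V/B)$ already holds for budgets of order $D\log^2T$. It needs no damping and covers all convex tasks (Proposition 3).
- We determine the asymptotic loss of random routing in every network, and show that a fixed tour can be far from optimal (Corollaries 1 and 2).

Several ingredients come from earlier work. The program defining $V$ and its dual are the maximum variance unfolding and fastest mixing problems of Sun, Boyd, Xiao and Diaconis [9]. Nearly parallel tasks are used for lower bounds in [2], where the sharp constant for two alternating tasks is found by a spectral calculation. Stronger regularization late in training is used in [5]. Our main new tools are a potential that bounds learning progress by distance travelled, and a dimension-free law of large numbers for projections along a Markov chain.

## II. System Model and Problem Formulation

We describe the network, the tasks and the admissible training rules. We then define the minimax problem and the network parameter that solves it.

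### A. System Model of Continual Learning with Revisits

There are $T\ge2$ regions. The travelling costs $c_{ij}$ form a metric on $[T]=\{1,\dots,T\}$. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest costs between distinct regions, and let $D=T^{-2}\sum_{i,j}c_{ij}$.

Region $j$ holds data $X_j\in\mathbb R^{n_j\times m}$ and $y_j\in\mathbb R^{n_j}$. The feature number $m$ and the sample numbers $n_j$ are arbitrary. In place of the Gaussian model of [1], we use the standard assumption for overparameterized CL with arbitrary features (e.g., [2], [4], [5]).

**Assumption 1.** There is a vector $w^*$ with $X_jw^*=y_j$ for all $j$. The data are scaled so that $\|w^*\|\le1$ and $\|X_j\|\le1$ in operator norm.

The agent starts with the predictor $w=0$. Its forgetting loss is the average loss of its final predictor over all regions:
$$F(w)=\frac1T\sum_{j=1}^T\|X_jw-y_j\|^2. \tag{1}$$

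As in [1], the agent is memoryless, so it carries its predictor but no data. On a visit to region $j$, it chooses a *filter* $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and updates
$$w\leftarrow w-\phi(X_j^\top X_j)X_j^+(X_jw-y_j)=w-\phi(X_j^\top X_j)(w-w^*). \tag{2}$$
Here $X_j^+$ is the pseudoinverse. This form covers the usual fine-tuning rules.

| Training rule | $\phi(\lambda)$ for $\lambda>0$ |
|---|---|
| Training to convergence, as in [1], [2] | $1$ |
| Ridge penalty $\rho$ towards the old predictor | $\lambda/(\lambda+\rho)$ |
| $r$ gradient steps of size $\eta\le1$ on half the squared error | $1-(1-\eta\lambda)^r$ |
| $\alpha$-damped training: moving a fraction $\alpha$ of the way to the converged predictor | $\alpha$ |
| Passing through without training | $0$ |

### B. Problem Formulation

A route $(\tau_0,\dots,\tau_N)$ may repeat or omit regions. Its travelling cost is $\ell=\sum_{t<N}c_{\tau_t,\tau_{t+1}}$. A *policy* chooses a finite route and a filter for every visit. It may be randomized, and it may depend on the data of all regions. It has budget $B$ if $\mathbb E[\ell]\le B$ on every instance. We study
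$$\Phi(B)=\inf_{\text{policies with budget }B}\ \ \sup_{\text{data satisfying Assumption 1}}\ \mathbb E[F(w)]. \tag{3}$$

The answer depends on the network through one number:
$$V=\max\Big\{\frac1{2T^2}\sum_{i,j}\|f_i-f_j\|^2\ :\ f_1,\dots,f_T\in\mathbb R^T,\ \ \|f_i-f_j\|^2\le c_{ij}\ \ \forall i,j\Big\}. \tag{4}$$
This is a semidefinite program in the Gram matrix of the $f_i$.

Clearly $V\le D/2$. Equality holds exactly when $c_{ij}=\|f_i-f_j\|^2$ for some vectors $f_i$, that is, when $c$ is of *negative type*. Euclidean, Manhattan, tree and great-circle distances are all of negative type [12]. By Bourgain's theorem [13], every metric $c$ dominates a Euclidean metric that is at least $c/O(\log T)$. Therefore
$$1\le D/(2V)\le O(\log T). \tag{5}$$

## III. The Forgetting Loss That No Route Can Avoid

In this section, we give one set of tasks that is hard for all routes and all filters at once.

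**Proposition 1.** *For every $\beta>0$, there is an instance on which every route of cost $\ell$, with any filters, ends with*
$$F(w)\ge\frac{V}{\beta+c_{\max}}\exp\Big(-\frac{\ell+c_{\max}}{\beta}\Big). \tag{6}$$
*This remains true if the agent may at any time replace its predictor by a convex combination of its earlier predictors. In particular, for every $B\ge0$,*
$$\Phi(B)\ge\frac{V}{e\,(B+2c_{\max})}. \tag{7}$$

In this instance, the solutions of each task form a line through $w^*$. The squared angle between the lines of regions $i$ and $j$ is at most about $c_{ij}/\beta$. A cheap move therefore removes little error, and the triangle inequality shows that many cheap moves do no better than one expensive move. Program (4) spreads the lines as widely as these constraints allow, so the remaining error causes as much loss as possible.

The angles tend to zero as $\beta\to\infty$. Hence fixed positive upper bounds on task dissimilarity, in the spirit of Assumption 1 of [1], would not exclude these instances at large budgets.

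## IV. An Asymptotically Optimal Algorithm: Design, Analysis and Comparison

We now design a policy that matches (7). We then treat small budgets and convex tasks, and compare the optimum with random and tour-based routes.

### A. Algorithm Design and the Sharp Constant

We say that a symmetric stochastic matrix $p$ has *gap* $\gamma\in(0,1]$ if its eigenvalues on the vectors orthogonal to $\mathbf 1$ lie in $[0,1-\gamma]$. The dual of (4) is
$$\min_{x_{ij}=x_{ji}\ge0}\ \sum_{i<j}x_{ij}c_{ij}\quad\text{s.t.}\quad\sum_{i<j}x_{ij}(a_i-a_j)^2\ge\frac1{2T^2}\sum_{i,j}(a_i-a_j)^2\quad\forall a\in\mathbb R^T. \tag{8}$$
For an optimal $x$, define the Laplacian $(La)_i=T\sum_jx_{ij}(a_i-a_j)$.

**Lemma 1.** *For $0<\gamma<1$, the matrix $p_\gamma=(I+\frac{\gamma}{1-\gamma}L)^{-1}$ is symmetric and stochastic with gap $\gamma$. One step of this chain from a uniformly random region has expected cost at most $2\gamma V/(1-\gamma)$.*

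**Algorithm 1: Two-phase routing**

*Input:* a chain $p$ with gap $\gamma$, integers $k\ge0$ and $k',J\ge1$, and $\alpha\in(0,1]$.

1. Draw $N_1$ uniformly from $\{k,\dots,k+k'-1\}$. Independently draw $N_2$ uniformly from $\{0,\dots,J-1\}$.
2. *Phase I.* Start at a uniformly random region and take $N_1$ steps of $p$. Train to convergence at every region visited.
3. *Phase II.* Visit $N_2$ independent uniformly random regions. Use $\alpha$-damped training at each.
4. Return the last predictor.

Let $Q_j$ be the orthogonal projection onto the row space of $X_j$. Set
$$P_j=I-Q_j,\qquad H=\frac1T\sum_jQ_j,\qquad q(z)=z^\top Hz.$$
Then $F(w)\le q(w-w^*)$. For the analysis, let Phase I run forever. Its errors $z_t=w_t-w^*$ satisfy $z_{-1}=-w^*$ and $z_t=P_{\tau_t}z_{t-1}$.

The first step controls the mean error. It is the source of the constant $1/e$.

**Lemma 2.** *For $t\ge1$, we have $q(\mathbb Ez_t)\le 1/(2e\gamma t)$.*

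The agent holds one random trajectory, not its mean, so we must also control the fluctuations. Write $\operatorname{var}(z)=\mathbb E\|z-\mathbb Ez\|^2$. The next bound does not depend on the dimension or on the angles between tasks.

**Lemma 3.** *Let $s=\lceil\gamma^{-1}\ln(2T)\rceil$. Then*
$$\frac1{k'}\sum_{t=k}^{k+k'-1}\operatorname{var}(z_t)\le\frac{24\,T^2s^2(1+\ln k')}{\gamma^2k'}.$$

This bound tends to zero, but it is still much larger than the loss we aim for. Phase II divides its contribution by $\alpha J$.

**Lemma 4.** *If Phase II starts from a random error $z$, independent of its own draws, then its final error $z'$ satisfies*
$$\mathbb E\,q(z')\le\frac2{2-\alpha}\,q(\mathbb Ez)+\frac{\operatorname{var}(z)}{\alpha J}.$$

Conditioning on $N_1$ and combining Lemmas 2–4 gives, for $k\ge1$,
$$\mathbb E[F(w)]\le\frac2{2-\alpha}\cdot\frac1{2e\gamma k}+\frac{24\,T^2s^2(1+\ln k')}{\alpha\gamma^2k'J}. \tag{9}$$
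When $k'$ and $J$ each use a small fixed share of the budget, the last term is $O(B^{-2}\log B)$. This yields our main result.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/5$ and $B\ge CVT^3/\delta^8$. Run Algorithm 1 with*
$$p=p_\delta,\quad\alpha=\delta,\quad k=\Big\lfloor\frac{(1-3\delta)B}{2\delta V}\Big\rfloor,\quad k'=\lceil\delta k\rceil,\quad J=\Big\lceil\frac{\delta B}D\Big\rceil.$$
*It has budget $B$ and satisfies $\mathbb E[F(w)]\le(1+C\delta)V/(eB)$ on every instance. With $\alpha=1$ instead, twice this bound holds. Consequently, in every network,*
$$\boxed{\ \lim_{B\to\infty}B\,\Phi(B)=\frac Ve\ } \tag{10}$$

The routing rule requires one semidefinite program and one matrix inversion. A feasible solution of (8) within a factor $1+\delta$ of the optimum suffices, since using its value in place of $V$ changes only $C$. The rule is therefore computable in polynomial time. It uses no task data, so knowing the data in advance does not improve the leading term of the worst-case loss.

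### B. Small Budgets and General Convex Tasks

Proposition 2 needs a budget polynomial in $T$. If we give up the sharp constant, a budget worth $O(\log^2T)$ random moves is enough, and linearity is unnecessary.

Let task $j$ be a closed convex set $\mathcal C_j\subseteq\mathbb R^m$. Suppose the sets share a point $w^*$ with $\|w^*\|\le1$. Training to convergence now means projecting onto $\mathcal C_j$, and the loss is
$$F_{\mathcal C}(w)=\frac1T\sum_j\operatorname{dist}(w,\mathcal C_j)^2.$$
This setting includes weakly regularized linear classification on separable data [11]. For regression we have $F\le F_{\mathcal C}$, with equality on the instance of Proposition 1.

**Proposition 3.** *Let $S=\lceil2\log_2(2T)\rceil$ and $B\ge S^2D$. Run Algorithm 1 with $p=p_{1/2}$, $\alpha=1$, $k=0$, $k'=\lceil B/(2V)\rceil$ and $J=\lceil B/D\rceil$. It has budget $B$, and on all such convex tasks*
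$$\mathbb E[F_{\mathcal C}(w)]\le400\,V/B.$$
*Hence for $B\ge\max\{S^2D,c_{\max}\}$, the minimax loss lies between $V/(3eB)$ and $400V/B$, both for regression and for convex tasks.*

### C. Comparison with Random and Tour-Based Routes

Let $\Phi_{\rm rand}(B)$ be the value of (3) when the regions visited must be independent and uniform. The number of visits is independent of these draws, and the filters remain free.

**Corollary 1.** *In every network, $\lim_{B\to\infty}\Phi_{\rm rand}(B)/\Phi(B)=D/(2V)$. This ratio equals $1$ if and only if $c$ is of negative type. It is $O(1)$ for shortest-path costs in weighted planar graphs. It is always $O(\log T)$, and it is $\Theta(\log T)$ for regular expanders of constant degree with unit edge costs.*

Thus, with straight-line travel, an agent that ignores geography is asymptotically optimal in the worst case, including the constant. Following a short tour can be much worse.

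**Corollary 2.** *Fix a cyclic order of the regions. Suppose a policy with budget $B$ moves only between neighbours in this order, in either direction. Its worst-case loss is at least*
$$\frac{Tc_{\min}}{10e\,(B+Tc_{\min})}.$$
*On the $\sqrt T\times\sqrt T$ unit grid in the plane, this is $\Omega(\sqrt T)\,\Phi(B)$ for large $B$.*

Hao and Duan [1] minimize a weighted sum of forgetting and travel. Our bounds determine the corresponding minimax value when travel is cheap.

**Corollary 3.** *As the price $\omega$ of travel tends to zero,*
$$\inf_{\rm policies}\ \sup_{\rm data}\ \mathbb E[F(w)+\omega\ell]=(2+o(1))\sqrt{\omega V/e}.$$

Finally, the factor of two that damping saves in Proposition 2 is real.

**Corollary 4.** *Suppose that the isometries of $c$ act transitively on the regions, and that every visit must train to convergence. Then the minimax loss is $(2+o(1))V/(eB)$. For unit switching costs, it is $(1+o(1))(1-1/T)/(eB)$.*

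For $T=2$, this recovers the constant $1/(2e)$ of [2].

## V. Conclusion

For a memoryless continual learner, the minimax product of travel and forgetting tends to $V/e$. One semidefinite program gives both sides of this law: its primal solution yields the hardest tasks, and its dual solution yields the best route. The result concerns jointly realizable tasks and the updates in (2). It does not cover replay or momentum carried between regions. The sharp constant for general convex tasks remains open.

## Appendix

### A. Proof of Proposition 1

*The instance.* Take an optimal solution of (4) and put $d_{ij}=\|f_i-f_j\|^2$. Then $d_{ij}\le c_{ij}$ and $T^{-2}\sum_{i,j}d_{ij}=2V$.

The Gaussian kernel matrix $G_{ij}=e^{-d_{ij}/(2\beta)}$ is positive semidefinite [10]. Hence there are unit vectors $u_1,\dots,u_T\in\mathbb R^T$ with
$$\langle u_i,u_j\rangle=G_{ij}\ge e^{-c_{ij}/(2\beta)}.$$
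Let the rows of $X_j$ be an orthonormal basis of $u_j^\perp$. Set $w^*=-u_1$ and $y_j=X_jw^*$. Assumption 1 holds.

The error $z=w-w^*$ starts at $u_1$. Since $X_j^\top X_j$ is a projection, every update (2) at region $j$ has the form
$$z\leftarrow(1-\alpha)z+\alpha\langle z,u_j\rangle u_j,\qquad\alpha=\phi(1)\in[0,1].$$

*The potential.* We maintain a representation $z=\sum_ia_iu_i$ with all $a_i\ge0$. An update at $j$ multiplies every coefficient by $1-\alpha$ and then adds $\alpha\langle z,u_j\rangle\ge0$ to $a_j$. Define
$$\Psi_j=\sum_ia_i\,e^{-c_{ij}/(2\beta)},\qquad\text{so that}\qquad\Psi_j\le\langle z,u_j\rangle\le\|z\|.$$
We follow this potential at the agent's current region.

- Initially, $\Psi_{\tau_0}\ge e^{-c_{\max}/(2\beta)}$.
- Training at $j$ changes $\Psi_j$ to $(1-\alpha)\Psi_j+\alpha\langle z,u_j\rangle\ge\Psi_j$.
- For a move from $j$ to $l$, the triangle inequality gives $\Psi_l\ge e^{-c_{jl}/(2\beta)}\Psi_j$.

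After travel $\ell$, the potential is therefore at least $e^{-(\ell+c_{\max})/(2\beta)}$. The third property applies to all earlier predictors as well, and $\Psi_j$ is linear in the coefficients. So convex combinations of earlier predictors preserve the bound. We conclude that
$$\|z\|^2\ge e^{-(\ell+c_{\max})/\beta}. \tag{11}$$

*The loss.* The matrix $\sum_ju_ju_j^\top$ has the same largest eigenvalue as $G$, which is at most the Frobenius norm $\|G\|_{\rm F}$. Thus
$$F(w)=\|z\|^2-\frac1T\sum_j\langle z,u_j\rangle^2\ge\Big(1-\frac{\|G\|_{\rm F}}T\Big)\|z\|^2.$$
Using $1-e^{-x}\ge x/(1+x)$ and $d_{ij}\le c_{\max}$, we obtain
$$\frac{\|G\|_{\rm F}^2}{T^2}=\frac1{T^2}\sum_{i,j}e^{-d_{ij}/\beta}\le1-\frac{2V}{\beta+c_{\max}}\le\Big(1-\frac V{\beta+c_{\max}}\Big)^2.$$
Together with (11), this proves (6). Taking $\beta=B+c_{\max}$ and applying Jensen's inequality to $\ell$ proves (7). $\square$

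### B. Proof of Lemma 1

The Gram matrix $\epsilon I$ is strictly feasible in (4) for small $\epsilon>0$. By semidefinite duality, (8) has an optimal solution of value $V$.

The constraint in (8) says that the symmetric matrix $L$ has eigenvalues at least $1$ on $\mathbf 1^\perp$. Put $\theta=\gamma/(1-\gamma)$. Then
$$p=(I+\theta L)^{-1}=\int_0^\infty e^{-t}e^{-t\theta L}\,dt$$
is an average of symmetric stochastic matrices. Its eigenvalues on $\mathbf 1^\perp$ are positive and at most $1/(1+\theta)=1-\gamma$.

To bound the cost, let $\rho_j=T\sum_lx_{jl}c_{jl}$, whose average over $j$ is $2V$. Fix $i$ and let $a_j=c_{ij}$. The triangle inequality gives $-(La)_j\le\rho_j$. Since $p=I-\theta pL$ and $a_i=0$,
$$\sum_jp_{ij}c_{ij}=(pa)_i\le\theta\sum_jp_{ij}\rho_j.$$
Averaging over $i$ gives $2\theta V$. $\square$

### C. Proof of Lemma 2

The following notation is also used in later proofs. For families $g=(g_1,\dots,g_T)$ of vectors or scalars, use the inner product $\langle g,g'\rangle=T^{-1}\sum_j\langle g_j,g'_j\rangle$. Identify a single vector with a constant family. Write $\bar g=T^{-1}\sum_jg_j$ and $\operatorname{sd}(g)=\|g-\bar g\|$.

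The chain acts by $(pg)_j=\sum_ip_{ji}g_i$. Since $p$ has gap $\gamma$,
$$\operatorname{sd}(pg)\le(1-\gamma)\operatorname{sd}(g),\qquad\max\big\{\gamma\operatorname{sd}(g)^2,\ \|(I-p)g\|^2\big\}\le\langle g,(I-p)g\rangle. \tag{12}$$
Also $|(p^r)_{ij}-1/T|\le(1-\gamma)^r$.

Let $(\mathbf Pg)_j=P_jg_j$, $\mathbf Q=I-\mathbf P$ and $A=\mathbf Pp\mathbf P$. The operator $A$ is self-adjoint with spectrum in $[0,1]$. If $\|y\|\le1$ and $g=A^r\mathbf Py$, then $\mathbf Pg=g$, and so
$$\langle g,(I-p)g\rangle=\langle g,(I-A)g\rangle\le\max_{0\le\lambda\le1}\lambda^{2r}(1-\lambda)\le\min\Big\{\frac1{2r+1},\frac1{2er}\Big\}. \tag{13}$$
For $r=0$, only the first term of the minimum is used.

Now let $g^t_j=\mathbb E[z_t\mid\tau_t=j]$. The chain is stationary and symmetric, so $g^t=\mathbf Ppg^{t-1}=A^t\mathbf Pz_{-1}$. Moreover, $\bar g^t=\mathbb Ez_t$ and $Q_jg^t_j=0$. Hence, by (12) and (13),
$$q(\mathbb Ez_t)=\frac1T\sum_j\|Q_j(\bar g^t-g^t_j)\|^2\le\operatorname{sd}(g^t)^2\le\frac1{2e\gamma t}.\qquad\square$$

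### D. Proof of Lemma 3

Let $\mathbb E_t$ denote expectation given $\tau_0,\dots,\tau_t$.

*Step 1: the total loss along the walk is bounded.* By Pythagoras, $\sum_{t\ge0}\|z_t-z_{t-1}\|^2\le1$. Every entry of $p^s$ is at least $1/(2T)$, and $Q_{\tau_{t+s}}z_{t+s}=0$. Thus, for $t\ge0$,
$$q(z_t)\le2\,\mathbb E_t\|Q_{\tau_{t+s}}z_t\|^2\le2\,\mathbb E_t\|z_{t+s}-z_t\|^2\le2s\sum_{r=1}^s\mathbb E_t\|z_{t+r}-z_{t+r-1}\|^2.$$
Summing over $t$ and adding $q(z_{-1})\le1$ gives
$$\sum_{t\ge-1}\mathbb E\,q(z_t)\le3s^2. \tag{14}$$

*Step 2: the current region has little influence on the distant mean error.* Define
$$M_r(j)=\mathbb E[P_{\tau_r}\cdots P_{\tau_0}\mid\tau_0=j],\qquad\bar M_r=\frac1T\sum_jM_r(j).$$
We claim that for every vector $v$, every $j$ and every $r\ge0$,
$$\|(M_r(j)-\bar M_r)v\|^2\le\frac{8T^2\,q(v)}{\gamma^2(r+1)}. \tag{15}$$

Fix a unit vector $y$ and put $h^r_j=M_r(j)^\top y$. Conditioning on the first step gives $h^{r+1}=\mathbf Pph^r$, so $h^r=A^r\mathbf Py$. Since $\mathbf Qh^r=0$, (12) and (13) give
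$$\|\mathbf Qph^r\|=\|\mathbf Q(I-p)h^r\|\le(2r+1)^{-1/2}.$$

Consider the scalars $\psi^r_j=\langle h^r_j,v\rangle$, and let $R=\max_j\|Q_jv\|$. We have $R^2\le Tq(v)$ and
$$\psi^0_j=\langle y,v\rangle-\langle y,Q_jv\rangle,\qquad\psi^{r+1}_j=(p\psi^r)_j-\big\langle(\mathbf Qph^r)_j,\,Q_jv\big\rangle.$$
It follows that $\operatorname{sd}(\psi^0)\le R$ and
$$\operatorname{sd}(\psi^{r+1})\le(1-\gamma)\operatorname{sd}(\psi^r)+R(2r+1)^{-1/2}.$$
Unrolling this recursion gives
$$\operatorname{sd}(\psi^r)\le R\sum_{l=0}^r(1-\gamma)^{r-l}\sqrt{\frac2{l+1}}\le\frac R{r+1}\cdot\frac1\gamma\cdot2\sqrt{2(r+1)}.$$
The last step is Chebyshev's sum inequality, since one factor is nondecreasing in $l$ and the other is decreasing.

Finally, $\langle y,(M_r(j)-\bar M_r)v\rangle^2=(\psi^r_j-\bar\psi^r)^2\le T\operatorname{sd}(\psi^r)^2$. Taking the supremum over $y$ proves (15).

*Step 3: a martingale decomposition.* Fix $t$. Let $Y_{-1}=\mathbb Ez_t$ and, for $0\le l\le t$,
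$$Y_l=\mathbb E_lz_t=M_{t-l}(\tau_l)z_{l-1}.$$
Among functions of $\tau_0,\dots,\tau_{l-1}$, the conditional mean $Y_{l-1}$ is the best mean-square approximation to $Y_l$. The vector $\bar M_{t-l}z_{l-1}$ is one such function. Orthogonality of martingale increments and (15) therefore give
$$\operatorname{var}(z_t)=\sum_{l=0}^t\mathbb E\|Y_l-Y_{l-1}\|^2\le\frac{8T^2}{\gamma^2}\sum_{l=0}^t\frac{\mathbb E\,q(z_{l-1})}{t-l+1}.$$
Sum over the $k'$ values of $t$. For each $l$, the weights $1/(t-l+1)$ add up to at most $1+\ln k'$. Inequality (14) completes the proof. $\square$

### E. Proof of Lemma 4

Let $\xi_0=z$ and $\xi_{t+1}=(I-\alpha Q_{j_t})\xi_t$, where the $j_t$ are independent and uniform. The means satisfy $\mu_t=\mathbb E\xi_t=(I-\alpha H)^t\mu_0$. Since $0\preceq H\preceq I$, we have $q(\mu_t)\le q(\mu_0)$. Direct expansion gives
$$\mathbb E\|\xi_{t+1}\|^2=\mathbb E\|\xi_t\|^2-\alpha(2-\alpha)\,\mathbb E\,q(\xi_t),\qquad\|\mu_{t+1}\|^2\ge\|\mu_t\|^2-2\alpha\,q(\mu_0).$$
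Subtracting, we obtain
$$\alpha(2-\alpha)\,\mathbb E\,q(\xi_t)\le2\alpha\,q(\mu_0)+\operatorname{var}(\xi_t)-\operatorname{var}(\xi_{t+1}).$$
Average over $0\le t<J$ and use $2-\alpha\ge1$ in the variance term. $\square$

### F. Proof of Proposition 2

Phase I takes at most $(1+\delta)k$ steps. By Lemma 1, its expected cost is at most
$$\frac{(1+\delta)(1-3\delta)}{1-\delta}B\le(1-\delta)B.$$
Each move of Phase II joins two independent uniform regions. That phase therefore has expected cost at most $(J-1)D\le\delta B$. So the policy has budget $B$.

Put $b=B/V$. For $b\ge2$, we have $2\delta k\ge(1-4\delta)b$ and $b/10\le k'\le b$. The first term of (9) is thus at most $(1+O(\delta))/(eb)$. With $\alpha=1$, it is at most twice that.

For the second term, use $s=O(\delta^{-1}\log T)$, $\alpha\ge\delta$ and $J\ge\delta bV/D$. By (5), this term is
$$\frac1b\cdot O\Big(\frac{T^2\log^3T\,\log b}{\delta^6\,b}\Big).$$
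The function $(\log b)/b$ is decreasing for $b\ge e$. For $b\ge CT^3/\delta^8$, the second factor is therefore
$$O\Big(\frac{\delta^2\log^3T\,\log(T/\delta)}{T}\Big)=O(\delta).$$
This proves both upper bounds. Letting $B\to\infty$ and then $\delta\to0$, and using (7), gives (10). $\square$

### G. Proof of Proposition 3

The expected costs of the two phases are at most $2V(k'-1)/2\le B/2$ and $D(J-1)/2\le B/2$.

Let $w_t$ be the iterates of Phase I, continued forever, and let $\Delta_t=w_t-w_{t-1}$. A projection onto a convex set containing $w^*$ reduces $\|w-w^*\|^2$ by at least the squared step length. Hence $\sum_t\|\Delta_t\|^2\le1$.

*Step 1: a typical iterate is close to a point of small loss.* Define $\zeta_t=\mathbb E_tw_{t+S}$. We claim that
$$\sum_{t\ge0}\mathbb E\|\zeta_t-w_t\|^2\le S^2,\qquad\sum_{t\ge0}\mathbb E\,F_{\mathcal C}(\zeta_t)\le49. \tag{16}$$

Let $\epsilon_{t,r}=\mathbb E_t\|\Delta_{t+r}\|^2$, so that $\sum_t\mathbb E\epsilon_{t,r}\le1$ for each $r$. Let
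$$W_t=\mathbb E_t\|w_{t+S}-w_t\|^2\le S\sum_{r=1}^S\epsilon_{t,r}.$$
Then $\sum_t\mathbb EW_t\le S^2$. Since $\|\zeta_t-w_t\|^2\le W_t$, the first part of (16) follows.

For the second part, fix $t$ and define
$$\pi^r_j=T(p^r)_{\tau_t,j},\qquad a^r_j=T\,\mathbb E_t\big[(w_{t+r}-w_t)\mathbf 1\{\tau_{t+r}=j\}\big],\qquad b^r_j=T\,\mathbb E_t\big[\Delta_{t+r}\mathbf 1\{\tau_{t+r}=j\}\big].$$
Then $a^0=0$, and the Markov property gives $a^r=pa^{r-1}+b^r$.

We have $|\pi^r_j-1|\le T2^{-r}$, so $\pi^r_j\le2\cdot2^{S-r}$ for $r\le S$. By Cauchy–Schwarz, $\|b^r\|^2\le2\cdot2^{S-r}\epsilon_{t,r}$. Now use (12) with $\gamma=1/2$, and Cauchy–Schwarz again with $\sum_{l\ge0}2^{-l/2}<3.42$:
$$\operatorname{sd}(a^S)^2\le\Big(\sum_{r=1}^S2^{-(S-r)}\|b^r\|\Big)^2\le7\sum_{r=1}^S2^{-(S-r)/2}\epsilon_{t,r}.$$

The point $w_t+a^S_j/\pi^S_j$ equals $\mathbb E_t[w_{t+S}\mid\tau_{t+S}=j]$, so it lies in $\mathcal C_j$ by convexity. Also $\zeta_t=w_t+\bar a^S$. Therefore
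$$\operatorname{dist}(\zeta_t,\mathcal C_j)\le\|\bar a^S-a^S_j\|+|\pi^S_j-1|\,\|a^S_j\|/\pi^S_j.$$
Here $|\pi^S_j-1|\le1/(4T)$ and $\pi^S_j\ge7/8$. Jensen's inequality gives $T^{-1}\sum_j\|a^S_j\|^2/\pi^S_j\le W_t$. Squaring and averaging over $j$ yields
$$F_{\mathcal C}(\zeta_t)\le14\sum_{r=1}^S2^{-(S-r)/2}\epsilon_{t,r}+\frac{W_t}{7T^2}.$$
Since $S\le2T$, the expectations sum over $t$ to at most $14\cdot3.42+4/7<49$. This proves (16).

*Step 2: Phase II competes with that point.* Let $w'$ be the projection of $w$ onto $\mathcal C_j$, and write $d(\cdot)=\operatorname{dist}(\cdot,\mathcal C_j)$. For any $\zeta$ with projection $\zeta'$, we have $\langle w-w',w'-\zeta'\rangle\ge0$. Hence
$$\|w'-\zeta\|^2\le\|w-\zeta\|^2-d(w)^2+2d(w)d(\zeta)\le\|w-\zeta\|^2-\tfrac12d(w)^2+2d(\zeta)^2.$$

Condition on $N_1=t$ and on $\tau_0,\dots,\tau_t$, and take $\zeta=\zeta_t$. Averaging over the uniform draws and telescoping over $J$ steps bounds the expected final loss by
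$$4F_{\mathcal C}(\zeta_t)+\frac2J\|w_t-\zeta_t\|^2.$$
Averaging over $0\le t<k'$, and using (16) and $J\ge S^2$, gives
$$\mathbb E[F_{\mathcal C}(w)]\le\frac{196+2S^2/J}{k'}\le\frac{400V}B.$$
The lower bound is (7), since affine sets are convex. $\square$

### H. Proofs of Corollaries 1–4

*Corollary 1.* For the upper bound, apply (9) to $p_{ij}=1/T$, which has gap $1$ and expected step cost $D$. Take $k=\lfloor(1-3\delta)B/D\rfloor$, and define $\alpha,k',J$ as in Proposition 2. Letting $B\to\infty$ and then $\delta\to0$ gives $\limsup B\,\Phi_{\rm rand}(B)\le D/(2e)$.

For the lower bound, a random route with budget $B$ changes region at most $(1-1/T)B/D$ times in expectation. Apply Proposition 1 to the metric in which all distances are $1$. A regular simplex shows that its value in (4) is $(1-1/T)/2$. Thus
$$\Phi_{\rm rand}(B)\ge\frac{1-1/T}{2e\big((1-1/T)B/D+2\big)}\ge\frac D{2e(B+4D)}.$$
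With (10), this proves the limit. The negative-type and general cases were settled in Section II-B.

For a weighted planar graph, there are reals $a_i$ with $|a_i-a_j|\le c_{ij}$ and $\sum_{i,j}|a_i-a_j|=\Omega(\sum_{i,j}c_{ij})$ [14]. Line metrics are of negative type, so $V=\Omega(D)$.

For a $d$-regular graph whose Laplacian has second-smallest eigenvalue $\lambda_2$, the objective of (4) is at most
$$\frac1{\lambda_2T}\sum_{\{i,j\}\text{ an edge}}\|f_i-f_j\|^2\le\frac d{2\lambda_2}.$$
So expanders have $V=O(1)$, while bounded degree forces $D=\Omega(\log T)$. $\square$

*Corollary 2.* Apply Proposition 1 to the hop metric of the fixed cycle. The policy makes at most $B/c_{\min}$ hops in expectation. The hop metric is a great-circle metric, so it is of negative type. Its diameter is at most $T/2$, and its mean distance is $\lfloor T^2/4\rfloor/T\ge T/5$. Its value in (4) is therefore at least $T/10$, which gives the bound. On the grid, $c_{\min}=1$ and $V=D/2=O(\sqrt T)$, so the comparison follows from (10). $\square$

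*Corollary 3.* Let $\beta=\sqrt{V/(e\omega)}$. The upper bound follows from (10) with $B=\beta$. For the lower bound, use the instance of (6) and the inequality $e^{-x}\ge(2-x)/e$. Every route satisfies
$$F(w)+\omega\ell\ge\frac V{e(\beta+c_{\max})}\Big(2-\frac{\ell+c_{\max}}\beta\Big)+\frac{V\ell}{e\beta^2}\ge\frac{V(2-c_{\max}/\beta)}{e(\beta+c_{\max})}.$$
The right side is $(2-o(1))\sqrt{\omega V/e}$. $\square$

*Corollary 4.* The upper bound is Proposition 2 with $\alpha=1$. For the lower bound, note that the feasible matrices $(d_{ij})=(\|f_i-f_j\|^2)$ in (4) form a convex set. Averaging an optimal one over the isometries of $c$ gives an optimal matrix in which every row has mean $2V$. Use this matrix in Appendix A.

After training to convergence at the last region $i$, the error $z$ is a multiple of $u_i$. Hence
$$F(w)=\frac{\|z\|^2}T\sum_j\big(1-e^{-d_{ij}/\beta}\big)\ge\frac{2V\|z\|^2}{\beta+c_{\max}}.$$
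Inequality (11) with $\beta=B+c_{\max}$ and Jensen's inequality give $\mathbb E[F(w)]\ge2V/\big(e(B+2c_{\max})\big)$. For unit costs, $2V=1-1/T$. $\square$
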